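# The Amortized Cost of Keeping Both Rules and Records Secret

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One site holds secret classification rules, another holds a batch of secret $v$-bit records, and a third should learn the $\kappa$-bit class of each record and nothing more. We study the communication this requires as the batch length tends to infinity. The first two sites share randomness and send one message each, and no sites collude. For $\kappa\le v$ the optimal cost is $v+\Theta(\sqrt{v\kappa})$ bits per record, against $v$ without privacy. The upper bound is perfectly secure, does not depend on the number or form of the rules, and enforces any secret policy on forbidden rules, even against a cheating rule owner. The lower bound covers all information-theoretically secure protocols in this model. The result concerns limiting rates: our protocol approaches its rate only on batches whose length is at least triply exponential in $v$.

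**Keywords**

Privacy, Classification, Private Simultaneous Messages, Communication Complexity

## 1. INTRODUCTION

Suppose an airport checkpoint must assign a risk level to each passenger. A government agency owns the screening rules and will not publish them. A data owner holds the passenger records, will not release them, and wants assurance that the rules avoid forbidden criteria. Kantarcıoğlu and Clifton [12] showed that these demands can be reconciled with the help of an untrusted third site.

Their protocol transmits the entire rule set, freshly encrypted, for every passenger. They explain why: if one encrypted rule set were reused, the third site could see which rule fires most often. The protocol also discloses how many literals of each rule are satisfied. They close by asking for lower bounds and for the trade-off between cost and privacy.

Without privacy the rules would be sent once, and each passenger would cost only the $v$ bits of a record. Must privacy make the cost per passenger grow with the classifier? Must it at least multiply the cost by a constant?

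We answer both questions in the model of Feige, Kilian and Naor [9]. The two owners share a random string, and each sends one message to a non-colluding third site, which learns the classes. For $\kappa$-bit classes with $\kappa\le v$, and in the limit of long batches, we prove the following.

- The optimal cost is $v+\Theta(\sqrt{v\kappa})$ bits per record. For a fixed number of classes, the surcharge for privacy is unbounded in $v$, yet is a vanishing fraction of the cost of sending the data.
- If the data owner spends $\Delta$ extra bits per record, the optimal cost for the rule owner is $\Theta(v\kappa/\Delta)$. This holds for $\Delta$ between a constant multiple of $\kappa+\log v$ and $v$.
- The upper bounds hold for every classifier, with perfect privacy and no error. At the same rates, the data owner can impose any secret policy on the rules, and a cheating rule owner evades it with negligible probability.
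- For two classes, the $\Omega(\sqrt v)$ surcharge already applies to sets of $O(\sqrt v)$ rules with $O(\log v)$ literals each.

These results count communication only. The data owner sees the whole batch before sending, computation and shared randomness are free, and the batch must be far longer than any practical one. The one-way pattern also matters. Section 4.4 gives a simple protocol with a smaller surcharge when the classes are instead returned to the rule owner.

## 2. RELATED WORK

### 2.1 Private Simultaneous Messages

The model of [9] is known as private simultaneous messages [10]. Most work on it concerns a single evaluation of a function of two $n$-bit inputs. The general upper bound was $O(2^{n/2})$ [5] until Ball, Podolskii and Prior [4] reduced it to $n^{O(\log n)}$. A lower bound of $3n-O(\log n)$ is proved in [3], following [9]. Here the classifier is itself an input, so applying these upper bounds record by record gives a cost that grows with the classifier.

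Amortization is known to help for conditional disclosure of secrets [1; 2]. There the inputs are fixed and known to the receiver, and only the secret grows. Our records are hidden and vary arbitrarily. Data, Prabhakaran and Prabhakaran [8] prove entropy lower bounds for repeated three-party secure computation, with fresh inputs for both senders in each repetition.

The closest tools for many hidden lookups in one table are batch codes [11] and secretly permuted locally decodable codes [6; 7]. They name several codeword positions per lookup, each costing at least $v$ bits for a table of size $2^v$. We know of no earlier information-theoretic protocol in the one-way model that achieves even $O(v)$ bits per record for all classifiers.

### 2.2 Coded Caching

Our protocol uses the coded multicasting of Maddah-Ali and Niesen [14], with a coordinate-based placement like that of Yan et al. [17]. We borrow three more ideas from this literature. One stored input can determine the values wanted by many users [13]. Virtual users can conceal a demand [16]. Multicast symbols can be protected by one-time pads [15]. The last step of our lower bound, which charges one message for a chain of decoders, follows caching converses such as [18].

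Our contributions are the reduction from private classification to multicasting, the selection step that makes it perfectly secure, and the proof that every private protocol obeys a trade-off of this kind.

## 3. PRIVATE CONTROLLED CLASSIFICATION OF A BATCH

We first state the problem and the main theorem. We then give two sampling tools, the protocol, and its security proof. Logarithms are base 2, and $[n]=\{1,\dots,n\}$.

### 3.1 Problem Statement

Fix integers $v\ge2$ and $1\le\kappa\le v$. Site $D$ holds records $x_1,\dots,x_T\in\{0,1\}^v$. Site $G$ holds a rule set $R$. A rule assigns a class in $\{0,1\}^\kappa$ to a conjunction of literals, and each possible record must satisfy exactly one rule of $R$. Let $\mathcal R$ be the finite family of such rule sets, and let $f_R$ be the classifier defined by $R$. Every function from records to classes arises in this way.

Site $D$ also holds a secret *policy* $P\subseteq\mathcal R$, the collection of acceptable rule sets. The test in [12] is $P=\{R:R\cap F=\emptyset\}$ for a forbidden list $F$. A policy may also be semantic, for example that $f_R$ does not depend on a protected attribute.

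The *prescribed output* is $(f_R(x_1),\dots,f_R(x_T))$ if $R\in P$, and "forbidden" otherwise.

Our protocol uses only the finiteness of $\mathcal R$. It therefore applies equally to rules with negated tests, best-match rules, or any other finite family of models.

### 3.2 The Untrusted Site

Sites $D$ and $G$ share a random string $r$, independent of their inputs and unknown to a third site $C$. They may also use private coins. Each sends one fixed-length message to $C$, which computes the output. Sites $D$ and $G$ receive nothing, and no two sites collude.

A protocol is *$\delta$-secure* if, for all inputs:

- $C$ produces the prescribed output with probability at least $1-\delta$; and
- the pair of messages is within statistical distance $\delta$ of a distribution that depends only on the prescribed output.

It is *perfectly secure* if $\delta=0$.

A pair $(c_D,c_G)$ is *achievable* if there are $\delta_T$-secure protocols, with $\delta_T\to0$ as $T\to\infty$, in which $D$ sends at most $(c_D+o(1))T$ bits and $G$ sends at most $(c_G+o(1))T$ bits. Let $c^*$ be the infimum of $c_D+c_G$ over achievable pairs.

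**THEOREM 3.1.** *With absolute implied constants, the following hold.*

*(a) We have $c^*=v+\Theta(\sqrt{v\kappa})$. More precisely,*
$$v+\sqrt{2v\kappa}-4\kappa-\log v\;\le\;c^*\;\le\;v+2\sqrt{2v\kappa}+O(\kappa+\log v).$$

*(b) There is an absolute constant $a_0$ such that, whenever $a_0(\kappa+\log v)\le\Delta\le v$, the infimum of $c_G$ over achievable pairs with $c_D\le v+\Delta$ is $\Theta(v\kappa/\Delta)$.*

*The upper bounds are attained by perfectly secure protocols that also bind a cheating $G$, as stated in Theorem 3.6.*

In [12] the classes go to $G$, and $C$ should not learn them. Our protocol handles that case with $\kappa$ more bits per record (Section 4.4).

### 3.3 Two Sampling Tools

Site $D$ will need to describe a rearrangement of a long word. Naming an arbitrary permutation is too expensive, so we use a short public list. A word $w\in[L]^n$ is a map $[n]\to[L]$, and its *type class* is the set of its rearrangements.

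**LEMMA 3.2.** *Let $M=L^n\lceil300(2n\ln L+1)\rceil$. There are permutations $\pi_1,\dots,\pi_M$ of $[n]$ such that, for every type class $\Lambda\subseteq[L]^n$ and all $w,w'\in\Lambda$,*
$$\frac{0.9}{|\Lambda|}\le\Pr_{a\in[M]}[\,w\circ\pi_a=w'\,]\le\frac{1.1}{|\Lambda|}.$$

*Proof.* Choose the permutations independently and uniformly. For fixed $w,w'$, the number of indices with $w\circ\pi_a=w'$ is binomial with mean $M/|\Lambda|\ge M/L^n$. By the Chernoff bound, it deviates by more than a tenth of its mean with probability at most $2\exp(-M/(300L^n))$. Summed over at most $L^{2n}$ pairs, this is at most $2\exp(-1)<1$. ∎

This standard argument gives only approximate uniformity. The next lemma removes the approximation. It lets $D$ obtain an exact sample from a distribution of its own choosing, by selecting one of two samples prepared without knowledge of that choice.

**LEMMA 3.3.** *Let $\Omega$ be a finite set in which a fraction $\beta\le1/10$ of the elements are bad and the rest are good. Let $(\omega_1,\omega_2)$ be uniform among pairs with at least one good element. Let $\nu(\omega)=\varphi(\omega)/|\Omega|$ be a probability distribution with $\varphi\le5/4$ everywhere and $\varphi\ge3/4$ on good elements. Then there is a randomized rule choosing $e\in\{1,2\}$ from the pair such that $e$ is uniform, $\omega_e$ has distribution $\nu$, and the two are independent.*

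*Proof.* Put $c=(1+\beta)/2$. When the pair consists of $\omega$ and $\omega'$, choose the position holding $\omega$ with probability
$$S(\omega,\omega')=\begin{cases}\frac12+c\varphi(\omega)-c\varphi(\omega')&\text{if both are good},\\ c\varphi(\omega)&\text{if only }\omega'\text{ is good},\\ 1-c\varphi(\omega')&\text{if only }\omega\text{ is good}.\end{cases}$$
Since $c\le0.55$, these numbers lie in $[0,1]$. Also $S(\omega,\omega')+S(\omega',\omega)=1$, so the rule is well defined.

Set $S=0$ on pairs of bad elements, and average over uniform $\omega'\in\Omega$. For bad $\omega$ the average is $(1-\beta)c\varphi(\omega)$. For good $\omega$, since $\varphi$ has mean 1, it is
$$(1-\beta)\left(\tfrac12+c\varphi(\omega)\right)+\beta-c=(1-\beta)c\varphi(\omega).$$
There are $(1-\beta^2)|\Omega|^2$ allowed pairs. Hence, for $i=1,2$ and every $\omega$,
$$\Pr[e=i,\ \omega_i=\omega]=\frac{(1-\beta)c\varphi(\omega)}{(1-\beta^2)|\Omega|}=\frac{\nu(\omega)}2.\qquad∎$$

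### 3.4 Protocol for a Batch

The starting idea is that $G$ prepares many *slots*, each holding the encrypted class of a hidden random record. For each real record, $D$ points to a matching slot. This fails on a skewed batch, since a frequent record exhausts its slots.

We therefore give the slots abstract *labels*, and let $D$ decide which record each label stands for. Frequent records receive many labels. The number of possible assignments does not grow with $T$, but $G$ does not know which one is in use.

So $G$ serves all assignments at once, adding their answers together. Site $D$ opens the labels of a $1/q$ fraction of the slots, which lets $C$ cancel the unwanted terms. Opening costs $D$ about $v/(q-1)$ bits per record, and the sums cost $G$ about $2q\kappa$. Balancing these gives the square root.

Fix an integer $q$ with $2\le q\le v+1$. Table 1 lists the notation introduced below.

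**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $L$, $h$ | Number of labels; maximum number of records per label |
| $\ell_t$ | Label of record $t$ |
| $\xi(\ell)$ | Record for which label $\ell$ stands |
| $\theta$, $J$ | Profile $(\xi,P)$; number of profiles |
| $j$ | Masked index of the true profile |
| $O_j$, $U_j$ | Open and hidden slots for index $j$ |
| $n$ | Number of hidden slots |
| $\omega_1,\omega_2$ | Two labelings of the slots |
| $y_i$, $b_e$ | Masked tables and sums sent by $G$ |

**Labels.** Let $L=(v+1)2^v$ and $h=\lceil T/(v2^v)\rceil$. A record that occurs $T_x$ times receives $\lceil T_x/h\rceil$ labels. This uses at most $T/h+2^v\le L$ labels. Thus $D$ can fix labels $\ell_1,\dots,\ell_T\in[L]$ and a map $\xi:[L]\to\{0,1\}^v$ such that
$$\xi(\ell_t)=x_t\text{ for all }t,\qquad\text{and no label is used more than }h\text{ times.}\tag{1}$$

**Profiles.** A *profile* is a pair $\theta=(\xi,P)$ of a map $[L]\to\{0,1\}^v$ and a policy. The number $J$ of profiles is independent of $T$, and we identify them with $\mathbb Z_J$.

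Define a table $\tau_{\theta,R}$ with a one-bit entry at position 0 and $\kappa$-bit entries at positions $1,\dots,L$. If $R\in P$, set $\tau_{\theta,R}(0)=1$ and $\tau_{\theta,R}(\ell)=f_R(\xi(\ell))$. Otherwise all entries are zero.

**Slots.** Let $m$ be the least integer such that
$$n:=(q-1)q^{J-1}m\ \ge\ (1+1/v)Lh.$$
A slot is a pair $(z,k)\in\mathbb Z_q^J\times[m]$, with the coordinates of $z$ indexed by $\mathbb Z_J$. For $j\in\mathbb Z_J$ let
$$O_j=\{(z,k):z_j=0\},\qquad U_j=\{(z,k):z_j\ne0\}.$$
Then $|U_j|=n\ge T$ and $|O_j|=n/(q-1)$. We identify $U_j$ with $[n]$ in a fixed order, and fix the public list from Lemma 3.2.

An *address* is a triple $(w,g,k)\in\mathbb Z_q^J\times(\mathbb Z_q\setminus\{0\})\times[m]$. There are $qn$ addresses. Writing $\mathbf 1_j$ for the $j$th unit vector, define
$$\mathrm{ad}_j(z,k)=(z-z_j\mathbf 1_j,\ z_j,\ k)\qquad\text{for }(z,k)\in U_j.$$

**Labelings.** Let $\Omega$ be the set of maps from slots to $[L]$. A labeling is *$j$-good* if every label occurs at least $h$ times on $U_j$. It is *good* if it is $j$-good for all $j$.

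In a uniform labeling, the count of a given label on $U_j$ has mean $n/L\ge(1+1/v)h$ and variance at most $n/L$. By Chebyshev's inequality it is below $h$ with probability at most $(v+1)^2L/n$. So the fraction $\beta$ of labelings that are not good is at most $JL^2(v+1)^2/n$. From now on $T$ is large enough that $\beta\le1/10$.

**LEMMA 3.4.** *Fix $j$ and labels satisfying (1). Let $(\omega_1,\omega_2)$ be uniform among pairs with at least one good labeling. From this pair and private coins, $D$ can choose $e\in\{1,2\}$ and $a\in[M]$ such that:*

*(i) $\omega_e(\pi_a(t))=\ell_t$ for all $t\le T$, with certainty;*

*(ii) $(e,\ \omega_e|_{O_j},\ a)$ is uniform on $\{1,2\}\times[L]^{O_j}\times[M]$.*

*Proof.* Consider a type class $\Lambda\subseteq[L]^n$ in which every label occurs at least $h$ times. By (1), we can fix a word $w_\Lambda\in\Lambda$ that begins with $\ell_1,\dots,\ell_T$.

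In an ideal experiment, draw three independent objects:

- a uniform $a\in[M]$;
- uniform labels on $O_j$;
- the type class $\Lambda$ of a uniform word in $[L]^n$, conditioned on every label occurring at least $h$ times.

Complete the labeling by $\omega|_{U_j}=w_\Lambda\circ\pi_a^{-1}$, and let $\nu$ be the distribution of $\omega$.

Say that $a$ *fits* a $j$-good labeling $\omega$ if $\omega|_{U_j}\circ\pi_a=w_\Lambda$, where $\Lambda$ is the type class of $\omega|_{U_j}$. In the ideal experiment, conditioned on $\omega$, the index $a$ is uniform among those that fit.

Let $\beta_j\le\beta$ be the fraction of labelings that are not $j$-good. The distribution $\nu$ vanishes on them. For every other labeling,
$$|\Omega|\,\nu(\omega)=\frac{|\Lambda|\cdot\Pr_a[a\text{ fits }\omega]}{1-\beta_j}\in\left[0.9,\ \frac{1.1}{0.9}\right]$$
by Lemma 3.2. Good labelings are $j$-good, so Lemma 3.3 applies to $\nu$.

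Site $D$ uses that lemma to choose $e$, and then picks $a$ uniformly among the indices that fit $\omega_e$. Now $e$ is uniform, and $(\omega_e,a)$ is independent of $e$ and distributed as in the ideal experiment. Both claims follow. ∎

The messages are given in Protocol 1, and the computation at $C$ in Protocol 2.

---

**Protocol 1** Batch classification: encoding phase

**Require:** The shared string contains these independent parts: a uniform $\alpha\in\mathbb Z_J$; uniform tables $\mu_i$, $i\in\mathbb Z_J$, of the same shape as $\tau_{\theta,R}$; a pair $(\omega_1,\omega_2)$ as in Lemma 3.4; and uniform pads $p_e(w,g,k)\in\{0,1\}^\kappa$ for $e=1,2$ and all addresses.

**At site $G$:**

1. For every $i\in\mathbb Z_J$, set $y_i=\tau_{i-\alpha,R}\oplus\mu_i$.
2. For $e=1,2$ and every address, set
$$b_e(w,g,k)=p_e(w,g,k)\oplus\bigoplus_{i:\,w_i=0}y_i\big(\omega_e(w+g\mathbf 1_i,k)\big).$$
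3. Send all $y_i$, $b_1$ and $b_2$ to $C$.

**At site $D$:**

1. Fix labels and $\xi$ satisfying (1). Set $\theta=(\xi,P)$ and $j=\theta+\alpha$.
2. Choose $e$ and $a$ by Lemma 3.4.
3. For $t\le T$, set $\eta_t=p_e(\mathrm{ad}_j(\pi_a(t)))\oplus\mu_j(\ell_t)$.
4. Send $j$, $e$, $\omega_e|_{O_j}$, $a$, $\mu_j(0)$ and $\eta_1,\dots,\eta_T$ to $C$.

---

**Protocol 2** Batch classification: prediction phase

**At site $C$:**

1. Compute the verdict bit $y_j(0)\oplus\mu_j(0)$.
2. For each $t\le T$, let $(w,g,k)=\mathrm{ad}_j(\pi_a(t))$ and compute
$$o_t=\eta_t\oplus b_e(w,g,k)\oplus\bigoplus_{i\ne j:\,w_i=0}y_i\big(\omega_e(w+g\mathbf 1_i,k)\big).\tag{2}$$
3. Output $(o_1,\dots,o_T)$ if the verdict bit is 1, and "forbidden" otherwise.

---

### 3.5 Enforcing the Policy

When $G$ follows Protocol 1, the tables enforce the policy. A cheating $G$, however, might prepare the verdict for one rule set and the slots for another. Protocol 3 ties its entire message to a single rule set. It combines the table lookup of [9] with a standard polynomial fingerprint.

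Let $B(R,r)$ be the honest message of $G$ in Protocol 1, and let $W$ be its length. Put $\lambda=\lceil\sqrt T\rceil$, and let $\mathbb F$ be the field with $2^{\lambda+\lceil\log W\rceil}$ elements. For a $W$-bit string $B$ and $\gamma\in\mathbb F$, define
$$\mathrm{fp}_\gamma(B)=\sum_{i=1}^W B_i\gamma^i.$$
Identify $\mathcal R$ with a cyclic group.

---

**Protocol 3** Batch classification: verification phase

**Require:** The shared string also contains an independent uniform $\alpha'\in\mathcal R$ and independent uniform pads $p'_Q\in\mathbb F$, $Q\in\mathcal R$. The values below are appended to the messages of Protocol 1.

**At site $G$:** Send $Q=R+\alpha'$ and $p'_Q$.

**At site $D$:** Choose $\gamma\in\mathbb F$ uniformly with private coins. Send $\gamma$ and, for every $Q'\in\mathcal R$,
$$V_{Q'}=\mathrm{fp}_\gamma\big(B(Q'-\alpha',r)\big)+p'_{Q'}.$$

**At site $C$:** Given $(B,Q,p')$ from $G$, run Protocol 2 if $V_Q=\mathrm{fp}_\gamma(B)+p'$. Abort if this test fails or the message is malformed.

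---

### 3.6 Security of the Protocol

**THEOREM 3.5.** *For all sufficiently large $T$, Protocols 1–3 are perfectly secure.*

*Proof. Correctness.* Honest messages pass the test in Protocol 3. Since $j-\alpha=\theta$, the verdict bit equals $\tau_{\theta,R}(0)$.

In (2) we have $w_j=0$. For $i\ne j$, the slot $(w+g\mathbf 1_i,k)$ therefore lies in $O_j$, and $C$ knows its label. So $C$ can evaluate (2), which cancels every term of the sum in $b_e(w,g,k)$ except the one with $i=j$. That term refers to the slot $(w+g\mathbf 1_j,k)=\pi_a(t)$, whose label is $\ell_t$ by Lemma 3.4(i). Hence
$$o_t=y_j(\ell_t)\oplus\mu_j(\ell_t)=\tau_{\theta,R}(\ell_t).$$
This is $f_R(x_t)$ if $R\in P$, and zero otherwise. In particular, the prescribed output determines the verdict bit and every $o_t$.

*Privacy.* Fix all inputs, and expose the randomness in four steps.

1. The index $j$ is uniform, because $\alpha$ is.
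2. Given $\alpha$, the triple $(e,\omega_e|_{O_j},a)$ is uniform by Lemma 3.4(ii). It depends on neither the tables $\mu_i$ nor the pads.
3. Given $\alpha$, both labelings and the coins of $D$, the tables $y_i$ are independent and uniform, because the $\mu_i$ are.
4. Given also the $\mu_i$, all entries of $b_1,b_2$ are independent and uniform, because each has its own pad.

A simulator samples these parts uniformly. The remaining parts of the messages in Protocol 1 are $\mu_j(0)$ and the $\eta_t$. The first is determined by $y_j(0)$ and the verdict bit. Each $\eta_t$ is determined by the sampled parts and $o_t$, through (2). The simulator computes them accordingly and obtains exactly the real distribution.

Finally, condition on all randomness used in Protocol 1. Then $Q$, $\gamma$ and all the $V_{Q'}$ are independent and uniform, and $p'_Q=V_Q-\mathrm{fp}_\gamma(B)$. The simulator can therefore add the messages of Protocol 3 exactly. ∎

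**THEOREM 3.6.** *Suppose that $r$ is correctly sampled, that $D$ and $C$ follow the protocol, and that $G$ sends an arbitrary message after seeing $r$. One of two cases holds, determined by $r$ and that message alone.*

- *The message is the honest one for some $R^*\in\mathcal R$, and $C$ produces the prescribed output for $R^*$.*
- *Site $C$ aborts with probability at least $1-2^{-\lambda}$, whatever the input of $D$.*

*Proof.* Malformed messages cause an abort. Otherwise let the message be $(B,Q,p')$, and put $R^*=Q-\alpha'$. The test passes exactly when
$$\mathrm{fp}_\gamma(B)-\mathrm{fp}_\gamma(B(R^*,r))+p'-p'_Q=0.$$
If $B=B(R^*,r)$ and $p'=p'_Q$, the message is honest. Correctness holds for every value of $r$, so it holds even though $R^*$ may depend on $r$.

In every other case the left side is a nonzero polynomial in $\gamma$ of degree at most $W$. Since $\gamma$ is independent of $r$ and of the message, the test passes with probability at most $W/|\mathbb F|\le2^{-\lambda}$. ∎

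## 4. COST ANALYSIS

### 4.1 Cost of the Protocol

**THEOREM 4.1.** *For every integer $2\le q\le v+1$, Protocols 1–3 achieve*
$$c_D=v+\frac v{q-1}+\kappa+O(\log v),\qquad c_G=2q\kappa+O(\kappa).$$

*Proof.* Let $T\to\infty$ with $v,\kappa,q$ fixed. Then $L$, $J$ and $|\mathcal R|$ are constants, and $n/T\to(1+1/v)^2$. The tables $y_i$, the values $j,e,\mu_j(0)$, and all of Protocol 3 take $o(T)$ bits.

Up to rounding, $D$ sends $\frac n{q-1}\log L$ bits of open labels, $\log M=n\log L+o(T)$ bits for $a$, and $T\kappa$ bits for the $\eta_t$. Site $G$ sends $2qn$ sums of $\kappa$ bits each. Thus
$$c_D=\Big(1+\frac1v\Big)^2\frac q{q-1}\big(v+\log(v+1)\big)+\kappa,\qquad c_G=2q\kappa\Big(1+\frac1v\Big)^2.$$
These give the stated bounds. ∎

The protocol uses at least $q^J$ slots, and $J\ge2^{vL}$. This is why the limiting rates need batches of at least triply exponential length.

### 4.2 A Lower Bound for All Protocols

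If the message of $D$ is barely longer than its data, it says little about the shared string. Several messages formed from the same string then still conceal most of each batch. We construct one classifier that extracts new information from every one of these batches. A single message of $G$ must supply all of it.

**THEOREM 4.2.** *Let $s\ge1$ be an integer with $\lceil\log s\rceil+\kappa\le v$, and let $u$ be the largest multiple of $\kappa$ not exceeding $v-\lceil\log s\rceil$. A $\delta$-secure protocol for $T$ records, with message lengths $Tc_D$ and $Tc_G$, satisfies*
$$c_G\ \ge\ s\kappa-\frac{s(s-1)\kappa}{2u}\,(c_D-u+\kappa)-2s^2\varepsilon,\qquad\text{where }\varepsilon=\delta\kappa+\frac1T.\tag{3}$$
*This holds even if nothing is forbidden and $G$ is limited to $2^{\lceil\log s\rceil+\kappa}$ rules of at most $\lceil\log s\rceil+\kappa$ literals each.*

*Proof.* Absorb all private coins into $r$, so that each message is a function of $r$ and its sender's input. Put $d=u/\kappa$. Regard a record as a prefix of $\lceil\log s\rceil$ bits naming a group $i\in[s]$, followed by $d$ fields of $\kappa$ bits. Set any remaining bits to zero.

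Let $X_1,\dots,X_s$ be uniform $T\times d$ arrays of fields, independent of each other and of $r$. Let $A_i$ be the message of $D$ on the batch whose records have prefix $i$ and fields $X_i$. All the $A_i$ use the same $r$.

*Step 1: one message hides its batch.* Apply privacy with a constant classifier. It shows that the message of $D$, on every batch, is within distance $\delta$ of one fixed distribution. So we can couple $(X_i,A_i)$ with a pair $(X',A')$ of independent variables, with $X'$ uniform, such that the pairs differ with probability at most $\delta$. Let $Z$ indicate that they agree. Then
$$\begin{aligned}Tu=H(X'\mid A')&\le1+\delta Tu+\Pr[Z=1]\,H(X_i\mid A_i,Z=1)\\&\le1+\delta Tu+H(X_i\mid A_i).\end{aligned}$$
Hence
$$I(X_i;A_i)\le1+\delta Tu\le dT\varepsilon.\tag{4}$$

*Step 2: one message says little about $r$.* From $r$ one can compute the message of $G$ for the classifier that outputs any given field. So each column of $X_i$ can be recovered from $(A_i,r)$ with error probability at most $\delta$. Fano's inequality, applied to each column, gives $H(X_i\mid A_i,r)\le dT\varepsilon$. Therefore
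$$H(A_i\mid r)\ge I(A_i;X_i\mid r)\ge Tu-dT\varepsilon,$$
and
$$I(A_i;r)\le T(c_D-u+d\varepsilon).\tag{5}$$

*Step 3: several messages still hide a batch.* The variable $X_i$ is independent of $(r,A_{<i})$, and $A_i$ is a function of $(X_i,r)$. The messages are also independent given $r$. Thus
$$I(X_i;A_{<i}\mid A_i)\le I(X_i,r;A_{<i})=I(r;A_{<i})\le\sum_{l<i}I(r;A_l).$$
Together with (4) and (5), this gives
$$H(X_i\mid A_{\le i})\ge T\big(u-(i-1)(c_D-u)-id\varepsilon\big).\tag{6}$$

*Step 4: choosing the classifier.* We choose field numbers $k_1,\dots,k_s$ in order, and write $Y_i$ for column $k_i$ of $X_i$. Conditioning on $Y_{<i}$ lowers the entropy in (6) by at most $(i-1)T\kappa$. By subadditivity, some column of $X_i$ has at least a $1/d$ fraction of the remaining entropy. Choose $k_i$ to be such a column. Then
$$H(Y_i\mid A_{\le i},Y_{<i})\ge T\Big(\kappa-\frac{(i-1)\kappa}u(c_D-u+\kappa)-i\varepsilon\Big).\tag{7}$$

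These choices depend on the protocol, not on any sampled value. They define a fixed classifier that outputs field $k_i$ on prefix $i$, and zero on unused prefixes. This classifier, like those in Steps 1 and 2, has a rule set of the size stated in the theorem.

*Step 5: charging $G$.* Let $B$ be the message of $G$ for this classifier. Site $C$ recovers $Y_i$ from $(A_i,B)$ with error probability at most $\delta$, so $H(Y_i\mid A_i,B)\le T\varepsilon$. Put $H_i=H(B\mid A_{\le i},Y_{\le i})$. Then
$$H_{i-1}-H_i\ \ge\ I(B;Y_i\mid A_{\le i},Y_{<i})\ \ge\ H(Y_i\mid A_{\le i},Y_{<i})-T\varepsilon.$$
Sum over $i\le s$, using (7), $H_0\le Tc_G$ and $H_s\ge0$. The error terms total $T\varepsilon\,s(s+3)/2\le2s^2T\varepsilon$, which proves (3). ∎

### 4.3 Proof of Theorem 3.1

For an achievable pair, (3) holds without its last term. We also have $c_D\ge v$. Indeed, the message of $D$ and the string $r$ let us decode each of the $v$ attributes of a uniform batch with error probability at most $\delta_T$. By Fano's inequality, the message has length at least $Tv-v(1+\delta_TT)$.

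Write $E=c_D-u+\kappa$. Then $E\ge0$, and $u\ge v-\log s-\kappa$.

*Part (a), upper bound.* Take $q-1=\lceil\sqrt{v/(2\kappa)}\,\rceil$ in Theorem 4.1. Then $v/(q-1)\le\sqrt{2v\kappa}$ and $2q\kappa\le\sqrt{2v\kappa}+4\kappa$.

*Part (a), lower bound.* If $v<2\kappa$, the displayed bound follows from $c_D\ge v$. Otherwise let $s=\lfloor\sqrt{2v/\kappa}\rfloor-1$, so that $1\le s\le v$. Theorem 4.2 applies, since
$$v\ge(s+1)^2\kappa/2\ge(s+1)\kappa\ge\lceil\log s\rceil+\kappa.$$
Moreover,
$$s(s-1)\kappa\le2v-(3s+1)\kappa\le2(v-\log s-\kappa)\le2u.$$
So (3) gives $c_G\ge s\kappa-E$, and
$$c_D+c_G\ge u+(s-1)\kappa\ge v+\sqrt{2v\kappa}-4\kappa-\log v.$$

If $v>100\kappa$, the right side is at least $v+0.3\sqrt{v\kappa}$. If $v\le100\kappa$, taking $s=1$ in (3) gives $c_G\ge\kappa\ge0.1\sqrt{v\kappa}$. Since $\kappa+\log v=O(\sqrt{v\kappa})$, we conclude that $c^*=v+\Theta(\sqrt{v\kappa})$.

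*Part (b), upper bound.* Take $q-1=\lceil2v/\Delta\rceil$. For a large enough $a_0\ge2$, Theorem 4.1 gives $c_D\le v+\Delta$ and $c_G=O(v\kappa/\Delta)$.

*Part (b), lower bound.* Take $s=\lceil v/(4\Delta)\rceil$. If $s=1$, then $c_G\ge\kappa\ge v\kappa/(4\Delta)$. Otherwise $\Delta<v/4$. Since $\Delta\ge2(\kappa+\log v)$, Theorem 4.2 applies with $u\ge v/2$ and $E\le2\Delta$. Then $(s-1)E\le v/2\le u$, and (3) gives
$$c_G\ge s\kappa/2\ge v\kappa/(8\Delta).\qquad∎$$

### 4.4 Returning the Classes to the Rule Owner

Suppose, as in [12], that $G$ is to receive the classes. Site $D$ can add to each $\eta_t$ a fresh pad shared with $G$. The values $o_t$ are then uniform, so $C$ learns only the verdict. If the rules are acceptable, $C$ forwards the $o_t$ and $G$ removes the pads. This adds $\kappa$ bits per record and preserves the check on $G$.

The lower bound does not extend to this pattern, because $G$ can undo a secret shuffle. The following protocol, which omits the policy check, shows this.

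**PROPOSITION 4.3.** *Suppose $C$ may send one reply to $G$, and $T\ge v4^v$. There is an error-free protocol costing $v+O(\kappa+\log v)$ bits per record in which $G$ learns only the classes, while $C$ and $D$ learn nothing. Privacy is perfect against any one site that follows the protocol.*

*Proof.* Site $D$ fixes labels as in (1), and extends them to a word $\ell_1,\dots,\ell_{Lh}$ that contains every label exactly $h$ times. Sites $D$ and $G$ share a uniform permutation of $[Lh]$ and uniform $\kappa$-bit pads $m_1,\dots,m_T$. Site $D$ chooses the pads $m_t$ for $t>T$ privately. For each label $\ell$, the two sites also share a uniform shift $\alpha_\ell\in\{0,1\}^v$ and a uniform table $p_\ell:\{0,1\}^v\to\{0,1\}^\kappa$.

Site $G$ sends the tables $y_\ell(z)=f_R(z\oplus\alpha_\ell)\oplus p_\ell(z)$. Site $D$ sends the indices $z_\ell=\xi(\ell)\oplus\alpha_\ell$. It also sends, in permuted order, the pairs
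$$\big(\ell_t,\ m_t\oplus p_{\ell_t}(z_{\ell_t})\big),\qquad t\le Lh.$$
For each pair $(\ell,\eta)$, site $C$ returns $y_\ell(z_\ell)\oplus\eta$. After undoing the permutation, $G$ holds $f_R(\xi(\ell_t))\oplus m_t$ for every $t$. These values give the classes for $t\le T$, and are independent and uniform for $t>T$.

Site $C$ sees uniform tables, uniform indices, a uniform word with $h$ copies of each label, and uniform second components. These are mutually independent, so its view does not depend on the inputs. Site $D$ receives nothing.

The total length is $L2^v\kappa+Lv+Lh(\lceil\log L\rceil+2\kappa)$. Since $Lh\le(1+1/v)T+L$ and $T\ge v4^v$, this is $T(v+O(\kappa+\log v))$. ∎

## 5. CONCLUSIONS

Applying a secret classifier to a long batch of secret records does not require resending the rules for each record. In the one-way model, hiding both inputs and enforcing an arbitrary policy costs $\Theta(\sqrt{v\kappa})$ bits per record beyond the data itself. That surcharge is unavoidable under information-theoretic privacy, and for a fixed number of classes it already arises with small rule sets.

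Three questions remain open. Our bounds on the square-root term differ by a factor of two. We do not know whether a one-way cost of $O(v)$ bits per record is possible for batches of length polynomial in $2^v$. We also do not know the optimal cost when each record must be classified before the next one arrives.
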